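# Regularized Weakly Submodular Maximization with Hidden Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of a profit $h=f-c$, with $f$ monotone and $\gamma$-weakly submodular and $c$ modular, when only $h$ can be queried. For $\gamma=1$, hiding the costs is known to do no harm. We show that for every $\gamma<1$ it rules out all constant bicriteria guarantees, and we determine what remains possible. Put $Z=\gamma f(\mathrm{OPT})-c(\mathrm{OPT})$, $D=c_{\max}|\mathrm{OPT}|$, $E=\gamma c(\mathrm{OPT})+(1-\gamma)D$, and
$$\Phi(Z,X)=\frac1\gamma\Big(Z-X\ln\Big(1+\frac ZX\Big)\Big).$$
The optimal deterministic guarantee is exactly $\Phi(Z,D)$: the plain greedy algorithm attains it, and exceeding it takes exponentially many queries. If $f$ is $\gamma$-weakly DR, the optimal guarantee is exactly $\Phi(Z,E)$, with or without randomization. For general weakly submodular $f$, we give a randomized algorithm that comes within a factor $2+\epsilon$ of $\Phi(Z,E)$ and matches it asymptotically as $D$ grows. It follows that the largest advantage of randomized over deterministic algorithms is exactly a factor $1/(1-\gamma)$.

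## 1 Introduction

Many selection problems weigh the value of a set against the price of its members. Examples are choosing seeds in a social network (Kempe et al., 2003; Jin et al., 2021) and choosing measurements in Bayesian experimental design (Harshaw et al., 2019). Zhu, Basu and Pavan (2024) study the common abstraction, *regularized unconstrained weakly submodular maximization*:
$$\max_{S\subseteq V}\ h(S)=f(S)-c(S).$$
Here the utility $f$ is monotone with submodularity ratio $\gamma$, and the cost $c$ is modular.

**Driving Problem.** The abstract of Zhu et al. measures complexity in oracle calls to $h$. Their algorithm, however, ranks elements by the density $f(e\mid S)/c(e)$, so it reads the two parts of $h$ separately. We take the first description literally: the algorithm may query $h$, but it sees neither $f$ nor $c$. This is the situation when a simulator or a field trial reports only the net outcome. It also arises when $h$ has many decompositions $f-c$ and we want the guarantee that belongs to the best one.

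**Hardness.** Since $h$ may be negative, there is no constant multiplicative approximation even with known costs. Guarantees are therefore stated in terms of $F=f(\mathrm{OPT})$ and $C=c(\mathrm{OPT})$. Hidden costs add a second difficulty. Weak submodularity permits an error proportional to the marginal *utility*. An element with large utility and almost equally large cost can thus affect the profit almost arbitrarily, while looking exactly like a cheap element.

**Randomized vs. Deterministic Algorithms.** Zhu et al. argue for deterministic algorithms because their guarantees hold on every run. With hidden costs, determinism lowers the achievable profit, and no subexponential number of extra queries makes up the difference.

**State of the Art Algorithms.** With known costs, Harshaw et al. (2019) obtain $(1-e^{-\gamma})F-C$ in expectation. Jin et al. (2021) obtain the tight bound $F-C-C\ln(F/C)$ for $\gamma=1$, and Zhu et al. extend that algorithm to obtain $\gamma F-C-\frac C\gamma\ln(F/C)$.

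The closest result for hidden costs is due to Kathuria and Sudarshan (2017). For submodular $h$, they compute a decomposition from the marginals $h(e\mid V\setminus\{e\})$ and obtain the same logarithmic bound as Jin et al. For $\gamma<1$, one can charge every element $c_{\max}$ and apply a known-cost algorithm. The resulting bounds are vacuous once $E\ge\gamma F$.

This leaves the following question. *How much profit can be guaranteed for a weakly submodular utility from profit queries alone?*

**Our Contributions.** Table 1 gives the answer. The deterministic bound and the weakly DR bound are tight. For randomized algorithms on general weakly submodular utilities, a gap of at most a factor 2 remains, and it vanishes as $E/F\to\infty$. If the costs are unrestricted, the best coefficient of $F$ attainable with $q$ queries is $\Theta((\log q)/n)$ (Appendix A).

**Table 1.** Profit guarantees. The last three rows are new. Their limits hold for $\gamma<1$ and $D>C$, against $2^{o(n)}$ queries.

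| Costs | Utility | Algorithm | Achieved | Limit |
|---|---|---|---|---|
| known | weakly submodular | deterministic | $\Phi(Z,C)$ (density greedy, Lemma 3) | |
| hidden | submodular | deterministic | $\Phi(Z,C)$ (Kathuria and Sudarshan) | |
| hidden | weakly submodular | deterministic | $\Phi(Z,D)$ | $\Phi(Z,D)$ |
| hidden | weakly DR | either | $(1-\epsilon)\Phi(Z,E)$ | $\Phi(Z,E)$ |
| hidden | weakly submodular | randomized | $(1-\epsilon)\max\{\frac12,\frac{E}{E+\gamma F}\}\Phi(Z,E)$ | $\Phi(Z,E)$ |

The deterministic guarantee is discontinuous at $\gamma=1$, where $D$ is abruptly replaced by $C$. For example, take $\gamma=0.99$, $F=10$, $C=1$ and $D=100$. Known costs yield profit at least $6.67$. With hidden costs, our randomized algorithm earns at least $3$ in expectation, while no deterministic polynomial-query algorithm can guarantee $0.38$.

### 1.1 Related Works

The submodularity ratio is due to Das and Kempe (2011). Under a matroid constraint, Chen, Feldman and Karbasi (2018) obtain a constant ratio by a randomized greedy algorithm, and Ward and Feldman (2026) show that the standard greedy algorithm does not. Our separation applies to all deterministic algorithms.

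Algorithm 2 samples from a pool of good elements to limit the damage to the optimum. This idea comes from Random Greedy (Buchbinder et al., 2014), which Santiago and Yoshida (2020) analyzed for non-monotone weakly submodular functions. Our pool is formed under prices learned while it is being built.

Our lower bounds hide a set in the manner of Nemhauser and Wolsey (1978), an approach that Harshaw et al. (2019) used for weakly DR functions. The deterministic bound also uses log-sum-exp smoothing (Nesterov, 2005). It fixes the function after seeing the queries, as does the $\Omega(n^{4/3})$ bound of Jiang et al. (2026) for the exact ratio $1-1/e$.

**Regularized Submodular Maximization.** Guarantees with separate coefficients for $f$ and $c$ were developed by Sviridenko et al. (2017) and Feldman (2021), with the decomposition given. Chen and Kuhnle (2026) prove curvature-based guarantees for submodular objectives of arbitrary sign. El Halabi and Jegelka (2020) study the *minimization* of differences of weakly DR-submodular and weakly DR-supermodular functions. They observe that every set function has such a decomposition, and their algorithm does not need to know it. Our results show that maximization behaves differently.

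## 2 Preliminaries

**Notations.** The ground set $V$ has $n\ge2$ elements. The utility $f$ is monotone with $f(\emptyset)=0$. The costs are positive, with maximum $c_{\max}$. For any set function we write $f(A\mid S)=f(S\cup A)-f(S)$, and we identify an element with its singleton. Also $x_+=\max\{x,0\}$.

**Definition 1.** For $\gamma\in(0,1]$, a monotone function $f$ is *$\gamma$-weakly submodular* if $\sum_{e\in A}f(e\mid S)\ge\gamma f(A\mid S)$ for all disjoint $A,S$.

**Definition 2.** A monotone function $f$ is *$\gamma$-weakly DR* if $f(e\mid S)\ge\gamma f(e\mid S')$ whenever $S\subseteq S'$ and $e\notin S'$.

Definition 2 implies Definition 1 by telescoping. Both are preserved by nonnegative linear combinations.

For a comparison set $O$, such as $\mathrm{OPT}$, we write
$$F=f(O),\quad C=c(O),\quad D=c_{\max}|O|,\quad Z=\gamma F-C,\quad E=\gamma C+(1-\gamma)D.$$
Thus $C\le E\le D$. For $Z,X>0$,
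$$\Phi(Z,X)=\frac1\gamma\int_0^Z\frac{z}{z+X}\,dz,$$
and we set $\Phi=0$ when $Z\le0$. The function $\Phi$ decreases in $X$ and is asymptotic to $Z^2/(2\gamma X)$ as $X\to\infty$. For $Z>0$ it is less than $Z/\gamma\le F-C$.

**Oracles.** A query returns $h(S)$ for a set $S$ chosen by the algorithm. The algorithm may know $\gamma$, but has no other access to $f$ or $c$. A $q$-query algorithm outputs a set after at most $q$ queries, whatever answers it receives. The lower bounds allow unlimited computation.

## 3 The Algorithms and Approximation Results

### 3.1 Overview and Techniques

**Greedy with Substitute Prices.** Density greedy does not need the true costs. It works with any positive prices $p$ for which $h+p$ is monotone, and its guarantee then depends on $p(O)$.

> **Algorithm 1** PricedGreedy$(h,p)$
>
> 1. $S\gets\emptyset$.
> 2. While some $e\notin S$ has $h(e\mid S)>0$, add an element maximizing $h(e\mid S)/p(e)$.
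> 3. Return $S$.

The uniform price $c_{\max}$ is always valid. It gives the plain greedy algorithm, whose choices do not depend on $c_{\max}$. For weakly DR utilities, lower valid prices can be read from the marginals at $V$.

**Learning Prices for a Pool.** Definition 1 controls only sums of marginals. Our second algorithm therefore learns prices that are valid on average over a pool, and adds a random member of the pool. It takes a surcharge $\sigma>0$ and a budget $B>0$, which we later guess.

> **Algorithm 2** PoolGreedy$(h,\gamma,\sigma,B)$
>
> Start with $S=\emptyset$. While $X=\{e\notin S:h(e\mid S)>0\}$ is nonempty, perform steps 1–4. Then return $S$.
>
> 1. Start an empty list $U$, and set $\pi(e)=0$ for all $e\in X$.
> 2. Repeat until $U$ contains all of $X$:
>    - For each $e\in X\setminus U$, set $\pi(e)\gets\max\{\pi(e),-h(e\mid S\cup U)\}$ and $p(e)\gets\gamma\pi(e)+\sigma$.
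>    - Append to $U$ an element of $X\setminus U$ maximizing $h(e\mid S)/p(e)$.
> 3. In list order, give each element the largest weight $w_e\in[0,1]$ that keeps $\sum_e w_ep(e)\le B$.
> 4. Add one element to $S$, choosing $e$ with probability proportional to $w_e$.

**Theorem 1.** Let $f$ be $\gamma$-weakly submodular, let $\epsilon\in(0,1)$, and put $\Lambda=\frac1\epsilon\log\frac n{\gamma\epsilon}$. The following guarantees hold for every $O\subseteq V$ and use only profit queries.

(a) The plain greedy algorithm makes $\mathcal O(n^2)$ queries and returns $S$ with $h(S)\ge\Phi(Z,D)$.

(b) If $f$ is $\gamma$-weakly DR, a deterministic algorithm with $\mathcal O(n^2\Lambda)$ queries returns $S$ with $h(S)\ge(1-\epsilon)\Phi(Z,E)$.

(c) A randomized algorithm with $\mathcal O(n^3\Lambda^2)$ queries returns $S$ with
$$\mathbb E\,h(S)\ \ge\ \frac{1-\epsilon}2\,\Phi\Big(Z,\frac{C+E}2\Big)\ \ge\ (1-\epsilon)\max\Big\{\frac12,\frac E{E+\gamma F}\Big\}\Phi(Z,E).$$

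### 3.2 Theoretical Analysis of Theorem 1

Lemma 2 restates the assumptions in terms of $h$. Lemmas 3 and 4 analyze the two algorithms with suitable parameters, and the proof of the theorem shows how to guess those parameters. Both algorithms return nonnegative profit, so we fix $O$ with $Z>0$.

#### 3.2.1 Useful Lemmas

**Lemma 2.** For all sets $A,S$, we have $h(A\mid S)\ge-c(A)$ and
$$\sum_{e\in A\setminus S}h(e\mid S)\ge\gamma h(A\mid S)-(1-\gamma)c(A).$$

*Proof.* Substitute $f=h+c$ into monotonicity and Definition 1, and use $c(A\setminus S)\le c(A)$. ∎

The next lemma adapts the density greedy analysis of Kathuria and Sudarshan and of Jin et al. to substitute prices.

**Lemma 3.** If $p$ is positive and modular and $h+p$ is monotone, Algorithm 1 returns profit at least $\Phi(Z,p(O))$.

*Proof.* Let $S_t$ be the set after $t$ additions, and put $z_t=Z-\gamma(h(S_t)+p(S_t))$. Monotonicity of $h+p$ gives $h(S_t\cup O)\ge F-C-p(S_t)$. By Lemma 2,
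$$\sum_{e\in O\setminus S_t}h(e\mid S_t)\ge\gamma\big(F-C-p(S_t)-h(S_t)\big)-(1-\gamma)C=z_t.$$
So while $z_t>0$ the algorithm continues, and its next element satisfies $h(e\mid S_t)/p(e)\ge z_t/p(O)$. Hence
$$h(e\mid S_t)\ge\frac{z_t}{z_t+p(O)}\big(h(e\mid S_t)+p(e)\big)=\frac1\gamma\cdot\frac{z_t}{z_t+p(O)}\,(z_t-z_{t+1}).$$
Sum from $z_0=Z$ until $z_t$ first becomes nonpositive. Since $z/(z+p(O))$ increases in $z$, the sum is at least the integral defining $\Phi(Z,p(O))$. Later additions only increase the profit. ∎

**Lemma 4.** If $\sigma\ge(1-\gamma)c_{\max}$ and $B\ge\gamma C+\sigma|O|$, Algorithm 2 returns expected profit at least
$$\frac1\gamma\int_0^Z\frac z{2z+C+B}\,dz.$$

*Proof.* Define $\zeta(u,v)=\gamma(v-u)-(1-\gamma)C$. Consider one iteration with current set $S$, and let $z=\zeta(h(S),h(S\cup O))$. Let $\pi$ and $p$ denote their values at the end of step 2, and set $w_e=0$ outside $X$. We prove two inequalities, both of which also hold when $X$ is empty.

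*The pool gains enough.* Lemma 2 gives $\pi(e)\le c(e)$, so $p(O\cap X)\le B$. Prices only rise during step 2, and a price is frozen when its element is appended. The list is therefore sorted by nonincreasing final ratio $h(e\mid S)/p(e)$. Thus $w$ is an optimal solution of the fractional knapsack problem with budget $B$, in which $O\cap X$ is feasible. By Lemma 2,
$$\sum_e w_e\,h(e\mid S)\ge\sum_{e\in O\setminus S}h(e\mid S)\ge z.\tag{1}$$

*The pool does limited damage.* Let $A$ be a prefix of the list, possibly empty. The update of $\pi$ ensures $h(S\cup A)\ge h(S)-\pi(A)$. Hence $h(S\cup O\cup A)\ge h(S)-\pi(A)-C$. Lemma 2, applied at $S\cup O$, gives
$$\sum_{e\in A}h(e\mid S\cup O)\ge\gamma\big(h(S)-\pi(A)-C-h(S\cup O)\big)-\sigma|A|=-(z+C)-p(A).$$
The vector $w$ is a convex combination of indicators of prefixes, so
$$\sum_e w_e\,h(e\mid S\cup O)\ge-(z+C+B).\tag{2}$$

For the analysis, slow the algorithm down. At each tick, add $e$ with probability $w_e/n$, and do nothing with the remaining probability. The sequence of distinct sets has the same law as in Algorithm 2. Let $S_t$ be the set after $t$ ticks, and put $u_t=\mathbb E\,h(S_t)$ and $v_t=\mathbb E\,h(S_t\cup O)$. Profit never decreases, so the expected final profit is at least every $u_t$. Since $\zeta$ is affine, (1) and (2) give
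$$u_{t+1}\ge u_t+\frac{\zeta(u_t,v_t)}n,\qquad v_{t+1}\ge v_t-\frac{\zeta(u_t,v_t)+C+B}n.$$

Both right sides are nondecreasing in $u_t$ and in $v_t$. By induction, $(u_t,v_t)$ dominates the sequence $(\bar u_t,\bar v_t)$ that starts at $(0,F-C)$ and satisfies both recurrences with equality. For $\bar z_t=\zeta(\bar u_t,\bar v_t)$ we have $\bar z_0=Z$ and $\bar z_t-\bar z_{t+1}=\gamma(2\bar z_t+C+B)/n$. So $\bar z_t$ eventually becomes nonpositive, and until then
$$\bar u_{t+1}-\bar u_t=\frac1\gamma\cdot\frac{\bar z_t}{2\bar z_t+C+B}\,(\bar z_t-\bar z_{t+1}).$$
Summing as in Lemma 3 finishes the proof. ∎

#### 3.2.2 Proof of Theorem 1

Part (a) is Lemma 3 with $p\equiv c_{\max}$.

For part (b), use the prices
$$p_\sigma(e)=\gamma\big(-h(e\mid V\setminus\{e\})\big)_++\sigma.$$
Definition 2 gives $h(e\mid S)\ge\gamma h(e\mid V\setminus\{e\})-(1-\gamma)c(e)$ for $e\notin S$. So $h+p_\sigma$ is monotone whenever $\sigma\ge(1-\gamma)c_{\max}$. Lemma 2 gives $p_\sigma(O)\le\gamma C+\sigma|O|$.

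It remains to guess $\sigma$ in (b), and $\sigma$ and $B$ in (c). Let $H=\max_eh(e)$. Lemma 2 at $S=\emptyset$ gives $Z\le\sum_{e\in O}h(e)$. We may therefore assume $H>0$, and then $Z\le nH$.

Put $\xi=\epsilon/5$. Form the grid of all numbers $(1+\xi)^s\gamma\xi^2H/n$, for $s=0,1,\dots$, that are at most $6n^2H/\gamma$. It has $\mathcal O(\Lambda)$ points. Run the relevant algorithm with every choice of parameters from the grid, and return the best of the results and the singletons. One run takes $\mathcal O(n^2)$ queries for Algorithm 1 and $\mathcal O(n^3)$ for Algorithm 2.

Let $\psi(z)=z$ in (b) and $\psi(z)=2z+C$ in (c), and write
$$I(Y)=\frac1\gamma\int_0^Z\frac z{\psi(z)+Y}\,dz.$$
We show that the expected profit is at least $(1-\epsilon)I(E)$.

**Case 1:** $E>n^2H/\gamma$. Then $I(E)\le Z^2/(2\gamma E)\le H$, so the best singleton suffices.

**Case 2:** $E\le n^2H/\gamma$. Round $(1-\gamma)c_{\max}$ up to a grid point $\sigma$, and round $\gamma C+\sigma|O|$ up to a grid point $B$. Then
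$$\sigma\le B\le(1+\xi)^2E+2\gamma\xi^2H,$$
so both lie within the range of the grid. By Lemma 3 or Lemma 4, this run earns at least $I(B)$ in expectation.

For $z\ge2\gamma\xi H$ we have $\psi(z)+B\le(1+\xi)^2(\psi(z)+E)$. Smaller values of $z$ contribute at most $2\xi H$ to $I(E)$. Therefore
$$I(E)\le(1+\xi)^2I(B)+2\xi H\le(1+\epsilon)\max\{I(B),H\}.$$

Finally, $I(E)$ equals $\Phi(Z,E)$ in (b) and $\frac12\Phi(Z,\frac{C+E}2)$ in (c). The last inequality of (c) holds because, for $0\le z\le Z$,
$$\frac{2z+C+E}{z+E}=1+\frac{z+C}{z+E}\le1+\min\Big\{1,\frac{\gamma F}E\Big\}.\qquad∎$$

## 4 Hardness Results

### 4.1 Overview and Techniques

Both constructions hide a cheap optimal set among expensive elements. On the queried sets, profit depends only on cardinality. Each expensive element reduces what the optimal set can still contribute, and the faster this happens, the sooner the visible profit can stop growing.

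Against a randomized algorithm we make all expensive elements equally harmful. Definition 2 then limits the harm to a $1-\gamma$ fraction of their extra cost. Against a deterministic algorithm, only the queried sets need to be harmful, and the harm can equal the whole extra cost. We measure overlap with the queries by a soft maximum, which turns out to preserve weak submodularity.

**Theorem 5.** Fix $\gamma\in(0,1)$, $0<C<D$, $F>C/\gamma$ and $\epsilon>0$, and define $Z$ and $E$ as before. Call an instance *admissible* if $h$ has a unique maximizer $\mathrm{OPT}$ and
$$|f(\mathrm{OPT})-F|\le\epsilon,\qquad c(\mathrm{OPT})=C,\qquad c_{\max}|\mathrm{OPT}|=D.$$
There is $a>0$ such that the following holds for all large $n$ and all $q\le2^{an}$.

(a) Every randomized $q$-query algorithm has expected profit at most $\Phi(Z,E)+\epsilon$ on some admissible $\gamma$-weakly DR instance.

(b) Every deterministic $q$-query algorithm has profit at most $\Phi(Z,D)+\epsilon$ on some admissible $\gamma$-weakly submodular instance.

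The costs take only two values, and these values may be given to the algorithm.

Thus the bounds $\Phi(Z,D)$ and $\Phi(Z,E)$ in Theorem 1(a) and (b) are optimal among guarantees that depend continuously on $(F,C,D)$.

**Corollary 6.** Fix $\gamma<1$ and $\gamma F>C>0$. As $D\to\infty$, the optimal polynomial-query guarantee for $\gamma$-weakly submodular utilities is
$$(1+o(1))\frac{Z^2}{2\gamma D}\ \text{ deterministically},\qquad(1+o(1))\frac{Z^2}{2\gamma(1-\gamma)D}\ \text{ with randomization}.$$
For every $D>C$, randomization improves the optimal guarantee by a factor of at most $1/(1-\gamma)$.

*Proof.* Combine Theorems 1 and 5. For the last claim, $E\ge(1-\gamma)D$ implies $\Phi(Z,E)\le\Phi(Z,D)/(1-\gamma)$. ∎

### 4.2 Theoretical Analysis of Theorem 5

Lemma 7 hides the optimal set, and Lemma 8 supplies the visible profit curve. Together they give part (a). Part (b) also needs Lemma 9 and is completed by Claims 10–12.

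Let $\delta\in(0,1)$ be a small constant, chosen below, and set
$$k=\lfloor\delta^2n/24\rfloor,\quad\ell=\lfloor\delta k\rfloor,\quad T=k/\delta,\quad m=D-C,\quad L=F+m.$$
The hidden set $O$ has $k$ elements. Each of them costs $C$, and every other element costs $D$. All values below are thus scaled by $k$. Dividing $f$, $c$ and the oracle answers by $k$ gives the theorem.

For a set $S$, write
$$i=|S\cap O|,\quad i_1=\min\{i,\ell\},\quad i_2=i-i_1,\quad J=S\setminus O,\quad j=|J|.$$
Call $S$ *safe* if $i\le\ell$ or $j\ge T$.

To show that $O$ is the unique maximizer of $h$, it suffices to check three conditions:

- **(U1)** $h(S)<h(O)$ whenever $i\le\ell$.
- **(U2)** For fixed $J$, the profit is an affine function of $i\in[\ell,k]$.
- **(U3)** $h(e\mid S)<0$ whenever $O\subseteq S$ and $e\notin S$.

Indeed, by (U2), every profit with $i\ge\ell$ is a convex combination of one with $i=\ell$ and one with $i=k$.

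#### 4.2.1 Useful Lemmas

**Lemma 7.** For large $n$ and uniformly random $O$, a fixed set is unsafe with probability at most $2^{-\ell}$.

*Proof.* An unsafe set $S$ has $\ell<|S|<T+k\le2k/\delta$ and contains at least $\ell$ elements of $O$. Since $\ell\ge\delta k/2$, the probability is at most
$$\binom{|S|}\ell\Big(\frac kn\Big)^\ell\le\Big(\frac{3|S|k}{\ell n}\Big)^\ell\le\Big(\frac{12k}{\delta^2n}\Big)^\ell\le2^{-\ell}.\qquad∎$$

For a parameter $b\in(0,m]$ and real $t\ge0$, define
$$r(t)=\Big(\big(F+\tfrac b\gamma\big)\exp(-\gamma t/k)-\tfrac b\gamma\Big)_+,\qquad g(t)=\gamma\int_0^tr(s)\,ds.$$
The function $r$ decreases from $F$ and reaches zero at $t_0=\tau k$, where $\tau=\frac1\gamma\ln(1+\gamma F/b)$. So $g$ is nondecreasing, concave, and constant from $t_0$ on. We require $\delta\tau\le1$, which gives $t_0\le T$.

**Lemma 8.** The function $r$ is $L/k$-Lipschitz, and
$$g(t)+kr(t)+b\min\{t,t_0\}=kF,\qquad\max_{t\ge0}\big(g(t)-Ct\big)=k\,\Phi(Z,C+b).$$

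*Proof.* On $(0,t_0)$ we have $kr'=-(\gamma r+b)$. This gives the Lipschitz bound and the first identity. The derivative of $g(t)-Ct$ is $z=\gamma r-C$. It starts at $Z$ and satisfies $kz'=-\gamma(z+C+b)$ on $(0,t_0)$. Integrating $z\,dt$ until $z=0$ gives the second identity. ∎

**Lemma 9.** Let $\beta=1-\gamma$. For arbitrary sets $K_1,\dots,K_N$, define
$$\mu(J)=\frac1\beta\ln\Big(\frac1N\sum_{s=1}^N\exp(\beta|J\cap K_s|)\Big).$$
Then $\mu(\emptyset)=0$, all single-element marginals of $\mu$ lie in $[0,1]$, and
$$\max_s|J\cap K_s|-\frac{\ln N}\beta\le\mu(J)\le\max_s|J\cap K_s|.$$
Moreover, $d(J)=|J|-\mu(J)$ is monotone and $\gamma$-weakly submodular.

*Proof.* The displayed bounds compare an average with its largest term.

Now fix $J$. Draw an index $s$ with probability proportional to $\exp(\beta|J\cap K_s|)$, and put $\nu_e=\Pr[e\notin K_s]$. For $A$ disjoint from $J$, Jensen's inequality gives
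$$d(A\mid J)=-\frac1\beta\ln\mathbb E\exp(-\beta|A\setminus K_s|)\le\sum_{e\in A}\nu_e.$$
For a single element $e\notin J$,
$$d(e\mid J)=-\frac1\beta\ln\big(1-(1-\exp(-\beta))\nu_e\big)\ge\frac{1-\exp(-\beta)}\beta\,\nu_e\ge\gamma\nu_e.$$
These inequalities give Definition 1. They also show that the marginals of $d$, and hence those of $\mu$, lie in $[0,1]$. ∎

#### 4.2.2 Proof of Theorem 5(a)

Take $b=(1-\gamma)m$, so that $C+b=E$. With $t=j+i_1$, define
$$f(S)=mj+g(t)+i_2r(t),\qquad\text{so that}\qquad h(S)=g(t)+i_2r(t)-C|S|.$$
We check monotonicity and Definition 2 for $S\subseteq S'$ and $e\notin S'$. Primed quantities refer to $S'$.

**Case 1:** $e\in O$. The marginal is $g(t+1)-g(t)$ if $i<\ell$, and $r(t)$ otherwise. Each expression is nonnegative and nonincreasing in $t$. The only remaining possibility is $i<\ell\le i'$. Then $t'\ge t+1$, and
$$f(e\mid S)\ge\gamma r(t+1)\ge\gamma r(t')=\gamma f(e\mid S').$$

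**Case 2:** $e\notin O$. With $x=i_2/k$, the marginal is $\int_0^1\omega(x,t+s)\,ds$, where
$$\omega(x,s)=\begin{cases}\gamma m+(1-x)(\gamma r(s)+b),&s<t_0,\\ m,&s\ge t_0.\end{cases}$$
The first expression is nonincreasing in both arguments, and $\omega\ge\gamma m$ everywhere. Hence $\omega(x,s)\ge\gamma\,\omega(x',s')$ whenever $x\le x'$ and $s\le s'$, as required.

Let $h_0(S)=g(|S|)-C|S|$. By Lemma 8, $h_0\le k\Phi(Z,E)$. On every safe set $h=h_0$, because either $i_2=0$ or $t\ge t_0$.

Next, $f(O)=g(\ell)+(k-\ell)r(\ell)$ lies between $k(1-\delta)(F-L\delta)$ and $kF$. Since $\Phi(Z,E)<F-C$, condition (U1) holds for small $\delta$. Condition (U2) is immediate. For $S\supseteq O$, Case 2 gives $h(e\mid S)\le m+L\delta-D=L\delta-C$, which yields (U3). So the instance is admissible when $\delta$ is small enough.

Fix the algorithm's random choices and run it on $h_0$. This determines at most $q+1$ sets, counting the output. For random $O$, all of them are safe with probability at least $1-(q+1)2^{-\ell}$, and then the run on $h$ is identical. In all cases the profit is at most $kF$. The expected profit is therefore at most
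$$k\Phi(Z,E)+(q+1)2^{-\ell}kF.$$
Since $\ell=\Omega(n)$, the second term is at most $\epsilon k$ for small $a$ and large $n$. Some fixed $O$ satisfies the same bound. ∎

#### 4.2.3 Proof of Theorem 5(b)

Take $b=m$, so that $C+b=D$. Choose a constant $\eta\in(0,C/2]$ with
$$2\eta(1+\tau)<\min\{\epsilon,\ F-C-\Phi(Z,D)\}.$$
Then choose $\delta$ small, and in particular so that
$$13L\delta\le(1-\gamma)\eta.\tag{3}$$

Run the algorithm with the answers $h_0(S)=g(|S|)-(C-\eta)|S|$. These decrease in $|S|$ beyond $t_0$, so Lemma 8 gives
$$h_0\le k\big(\Phi(Z,D)+\eta\tau\big).\tag{4}$$
Let $Q_1,\dots,Q_N$ be the queries together with the output. For small $a$ and large $n$, we have $N<2^\ell$ and $\ln N\le(1-\gamma)\delta k$. By Lemma 7, we can fix $O$ so that every $Q_s$ is safe.

Choose $K_s\subseteq Q_s\setminus O$ of size $\min\{|Q_s\setminus O|,\lfloor t_0\rfloor\}$, and let $\mu$ be the function of Lemma 9. For $J\subseteq V\setminus O$, define
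$$R_0(J)=F-\frac{g(j)+m\mu(J)}k,\qquad\theta(j)=\Big(1-\frac jT\Big)_+,\qquad R(J)=\theta(j)R_0(J),$$
$$P(J)=\big(\gamma R(J)-\gamma r(j+\ell)-(1-\gamma)\eta\big)_+.$$
The utility is
$$f(S)=\eta|S|+mj+g(j+i_1)+i_2R(J)+i_1P(J).$$
Thus $f(\emptyset)=0$, and
$$h(S)=g(j+i_1)+i_2R(J)+i_1P(J)-(C-\eta)|S|.$$
Here $R(J)$ is what an optimal element is still worth after $J$ has been chosen. The correction $P$ restores weak submodularity at sets far from all queries.

Since $\mu\le t_0$ and $g\le g(t_0)$, Lemma 8 gives $R_0\ge0$. It follows that $R_0$, $R$ and $P$ take values in $[0,F]$, and that $R_0$ and $R$ are nonincreasing. Adding one element to $J$ changes $R_0$, $R$ and $P$ by at most $L/k$, $2L/k$ and $3L/k$, respectively.

**Claim 10.** $h(Q_s)=h_0(Q_s)$ for every $s$.

*Proof.* Take $S=Q_s$. If $j\ge T$, then $R(J)=P(J)=0$ and $g(j+i_1)=g(|S|)$.

Otherwise $i\le\ell$, and it suffices to show that $P(J)=0$. Since $K_s\subseteq J$, Lemma 9 gives
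$$\mu(J)\ge\min\{j,t_0\}-1-\delta k\ge\min\{j,t_0\}-2\delta k.$$
By Lemma 8,
$$R(J)\le R_0(J)\le r(j)+2m\delta\le r(j+\ell)+3L\delta.$$
Now (3) implies $P(J)=0$. ∎

**Claim 11.** The function $f$ is monotone and $\gamma$-weakly submodular.

*Proof.* Fix $S$, a set $A\subseteq V\setminus(O\cup S)$ and a set $W\subseteq O\setminus S$.

*Adding optimal elements.* For fixed $J$, the marginal of an element of $O$ is $\eta+R(J)$ when $i\ge\ell$. When $i<\ell$, it is
$$\eta+g(j+i+1)-g(j+i)+P(J)\ \ge\ \eta+\gamma r(j+\ell)+P(J)\ \ge\ \gamma\big(\eta+R(J)\big),$$
and the left side is nonincreasing in $i$. So each of these marginals is nonnegative and is at least $\gamma$ times every later one. Hence
$$\sum_{e\in W}f(e\mid S)\ge\gamma f(W\mid S).\tag{5}$$
The concavity of $g$, the monotonicity of $R$ and the bound on changes of $P$ also give
$$f(W\mid S\cup A)\le f(W\mid S)+3L\delta|A|.\tag{6}$$

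*Adding expensive elements.* Put $x=i_2\theta(j)/k\in[0,1]$. For $J\subseteq J'\subseteq V\setminus O$ with $j'=|J'|$, we have
$$f(S\cup J')=\eta(i+j')+u(J')+v(J'),$$
where
$$u(J')=(1-x)\big(mj'+g(j')\big)+xm\big(j'-\mu(J')\big)+xkF,$$
$$v(J')=\big(g(j'+i_1)-g(j')\big)+i_1P(J')-i_2\big(\theta(j)-\theta(j')\big)R_0(J').$$
The formula for $u$ defines a monotone $\gamma$-weakly submodular function, by the concavity of $g$ and Lemma 9. Between $J$ and $J'$, the three terms of $v$ change by at most $L\delta(j'-j)$, $3L\delta(j'-j)$ and $F\delta(j'-j)$, respectively. Therefore, for $e\in A$,
$$f(e\mid S)\ge u(e\mid J)+\eta-5L\delta\ge0,\qquad f(A\mid S)\le u(A\mid J)+(\eta+5L\delta)|A|.\tag{7}$$
This completes the proof of monotonicity.

*Adding both.* From (5), (6) and (7),
$$\sum_{e\in A\cup W}f(e\mid S)\ge\gamma u(A\mid J)+\gamma f(W\mid S)+(\eta-5L\delta)|A|,$$
$$f(A\cup W\mid S)\le u(A\mid J)+f(W\mid S)+(\eta+8L\delta)|A|.$$
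By (3), $\eta-5L\delta\ge\gamma(\eta+8L\delta)$, and Definition 1 follows. ∎

**Claim 12.** For small $\delta$, the instance is admissible with $\mathrm{OPT}=O$.

*Proof.* Since $R(\emptyset)=F$,
$$F-\delta F\le f(O)/k\le F+\eta+2\delta F.$$
If $i\le\ell$, then $h(S)\le h_0(S)+\ell F$. So (U1) follows from (4) and the choice of $\eta$. Condition (U2) is immediate.

For (U3), let $O\subseteq S$ and $e\notin S$, and put $\Delta=g(j+1)-g(j)\le F$. Then $R(J\cup\{e\})-R(J)\le-\theta(j)\Delta/k$, so
$$h(e\mid S)\le\Delta\big(1-(1-\delta)\theta(j)\big)+3L\delta+\eta-C.$$
If $j\ge t_0$, then $\Delta=0$. Otherwise $\theta(j)\ge1-\tau\delta$. In both cases
$$h(e\mid S)\le F(1+\tau)\delta+3L\delta-C/2,$$
which is negative for small $\delta$. ∎

None of the conditions on $\delta$ depends on the algorithm. By Claim 10, the algorithm makes the same queries on $h$ as on $h_0$ and returns the same set. By (4), that set has profit at most $k(\Phi(Z,D)+\epsilon)$. Together with Claims 11 and 12, this proves part (b). ∎

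## 5 Conclusion

For every $\gamma<1$, access to the costs is essential to the known guarantees for $f-c$. Without it, plain greedy is optimal among deterministic algorithms. Randomization, or the weakly DR assumption, reduces the effect of expensive elements by a factor $1-\gamma$. It remains open whether randomized algorithms can attain $\Phi(Z,E)$ for all weakly submodular utilities, which would close the factor-2 gap in Table 1. We have also not tried to optimize the query count of Algorithm 2.

## Appendix A: Unrestricted Costs

**Theorem 13.** Let $\gamma\in(0,1)$, possibly depending on $n$, and let $n\le q\le2^n$.

(a) A randomized $q$-query algorithm achieves $\mathbb E\,h(S)\ge\frac{\lfloor\log_2q\rfloor}n\big(\gamma f(O)-c(O)\big)$ for every $\gamma$-weakly submodular $f$ and every $O$.

(b) For every randomized $q$-query algorithm and every $\eta>0$, there are a $\gamma$-weakly DR instance and a set $O$ with $0<c(O)\le\eta f(O)$ such that $\mathbb E\,h(S)\le\mathcal O\big(\frac{\log q}n\big)f(O)$. The implied constant is absolute.

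*Proof.* (a) Order $V$ uniformly at random, and let $X_t$ consist of the first $t$ elements. Put $s=\lfloor\log_2q\rfloor$ and return the best subset of $X_s$.

Let $\rho_t=\mathbb E[F-f(X_t\cap O)]\ge0$. Definition 1 gives
$$\rho_{t+1}\le\Big(1-\frac\gamma{n-t}\Big)\rho_t\le\frac{n-\gamma(t+1)}{n-\gamma t}\,\rho_t.$$
The product telescopes, so $\mathbb E f(X_s\cap O)\ge\gamma sF/n$. Also $\mathbb E\,c(X_s\cap O)=sC/n$, and $X_s\cap O$ is one of the sets examined.

(b) Let $O$ be a uniformly random set of size $\lfloor n/2\rfloor$, and let $t=\lceil\log_2(n(q+1))\rceil$. Define $h(S)=|S|$ if $S\subseteq O$, and $h(S)=\min\{|S|,t\}$ otherwise. Elements of $O$ cost $\eta$, and all others cost $M=(n+1)/(1-\gamma)$. Set $f=h+c$.

For $e\in O$, the marginal $f(e\mid S)$ is $1+\eta$ if $S\subseteq O$ or $|S|<t$, and is $\eta$ otherwise. It is therefore nonincreasing in $S$. For $e\notin O$, all marginals lie in $[M-n,M+1]$, and $M-n\ge\gamma(M+1)$. So $f$ is monotone and $\gamma$-weakly DR.

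A fixed set of size greater than $t$ lies inside $O$ with probability at most $2^{-t}$. As in Section 4.2.2, with probability at least $1-1/n$ all queries and the output have value $\min\{|S|,t\}$. Since $h\le n$, the expected profit is at most $t+1=\mathcal O(\log q)$, while $f(O)\ge\lfloor n/2\rfloor$. ∎
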